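\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{Eg}{Example}
\newtheorem{Thm}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Rem}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}
\title{A Short Proof of the Controllability Theorem for Fuzzy Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fully observed discrete event system modelled by a maxmin fuzzy automaton, Cao and Ying
proved that a nonempty, prefix closed fuzzy sublanguage of the plant's behavior can be achieved by
a fuzzy supervisor exactly when it is controllable. We give a shorter proof by treating the values
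of the supervisor as unknowns. Each unknown occurs in one scalar equation, and controllability is
the condition for all these equations to be solvable. Necessity and sufficiency are thus obtained
together, with no auxiliary proposition and no case distinction. We then give short proofs of Cao
and Ying's formulas for the supremal controllable fuzzy sublanguage and the infimal controllable
fuzzy superlanguage. A numerical example illustrates the results.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{discrete} event system (DES) changes its state when events occur, and a
supervisor may prevent some of these events but not others. The first question of supervisory
control is which behaviors can be obtained in this way. Ramadge and Wonham answered it for crisp
systems by introducing controllability \cite{RW87}, and went on to study the largest controllable
part of a specification \cite{WR87}.

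Fuzzy DES, in which transitions are possible to a degree, were proposed by Lin and Ying
\cite{LY02}. Cao and Ying \cite{CY05} developed event feedback control, under full observation, for
plants modelled by maxmin automata. Their main theorem says that a nonempty, prefix closed fuzzy
sublanguage of the plant's behavior is a closed-loop behavior if and only if it is controllable.
They also determined the best controllable approximations of such a language from below and from
above. Qiu \cite{Q05} independently obtained a controllability theorem in which events are
uncontrollable to a degree, and Deng and Qiu \cite{DQ16} extended it to type-2 fuzzy sets.
Algorithms for the two approximations in a more general model were given by Schmidt and Boutalis
\cite{SB08}.

The proof in \cite{CY05} first recasts controllability in an auxiliary proposition. It then defines
a supervisor, verifies it by an induction whose step has three cases, and treats necessity
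separately. The proof in \cite{Q05} also starts from a supervisor defined by cases. In \cite{DQ16}
the supervisor is given by a single formula, but it is verified by an induction with two opposite
estimates, and necessity again has an argument of its own.

Our aim is to replace these steps by one equivalence. Substituting the desired language into the
definition of the closed loop leaves independent equations of the form $m\wedge x=k$, and the
theorem can be read off from the range of the map $x\mapsto m\wedge x$. The earlier proofs are
already elementary, so the gain here lies in the number of steps. A larger saving comes in the
formula for the supremal controllable sublanguage \cite[Theorem 2]{CY05}, whose proof rests on
three lemmas and a further induction. We exhibit a supervisor that generates this language whenever
it is nonempty, so that its controllability, the longest part of the original argument, needs no
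calculation. Altogether we reprove Theorems 1, 2, and 4--6 of \cite{CY05}, numbered as in the arXiv
version, under their original hypotheses. We do not revisit the algorithms on automata.

The theorems are due to Cao and Ying, and several ingredients of our proofs also have precedents.
The scalar equation is implicit in \cite[Remark 1]{CY05}, and is used in \cite[Definition 6]{CY06}
to define observability; it is the simplest of the fuzzy relation equations of Sanchez \cite{S76}.
Identifying two languages through their one-step behavior is familiar from Rutten's coalgebraic
treatment of crisp control \cite{R99}. The expansion (\ref{Eunroll}) below has a state feedback
analogue in \cite[Lemma 1]{CYC07}, and the supervisor $S_\K$ and the numbers $\lambda(sa)$ come
from \cite{CY05}. Our contribution is the way these ingredients are combined. No result from the
literature is assumed in the proofs.

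Section II fixes the notation and Section III describes the model. The controllability theorem is
proved in Section IV. Sections V and VI treat the supremal sublanguage and the infimal
superlanguage, and Section VII concludes the paper.

\section{Preliminaries}
We need only a little notation for strings and for fuzzy sets.

\subsection{Events and Strings}
The finite event set $E$ is the disjoint union of the set $E_c$ of controllable events and the set
$E_{uc}$ of uncontrollable events. Finite strings over $E$ form the set $E^*$, the empty string is
$\epsilon$, and $\mu\leq\omega$ means that $\mu$ is a prefix of $\omega$.

We write $\omega^\circ$ for the string left when all trailing uncontrollable events are deleted
from $\omega$. Thus $\omega^\circ=\epsilon$ exactly when $\omega\in E_{uc}^*$, and for $a\in E_c$
we have $\omega^\circ=sa$ exactly when $\omega\in saE_{uc}^*$.

\subsection{Fuzzy Sets}
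A fuzzy subset of a set $X$ is a map from $X$ to $[0,1]$. The symbols $\wedge$ and $\vee$ denote
infimum and supremum in $[0,1]$; an empty infimum is $1$. Inclusion of fuzzy sets is the pointwise
order, intersection is the pointwise minimum, and $\OO$ is the zero map. The concatenation of fuzzy
subsets $\A,\B$ of $E^*$ is
$$(\A\B)(\omega)=\bigvee_{\mu\nu=\omega}\big(\A(\mu)\wedge\B(\nu)\big).$$
We denote by $\E_{uc}$ and $\E_{uc}^*$ the characteristic functions of the subsets $E_{uc}$ and
$E_{uc}^*$ of $E^*$.

\section{The Model of Fuzzy Discrete Event Systems}
This section recalls the setting of \cite{CY05}.

A {\it fuzzy language} is either $\OO$ or a fuzzy subset $\K$ of $E^*$ such that $\K(\epsilon)=1$
and $\K(\mu)\geq\K(\omega)$ whenever $\mu\leq\omega$. Prefix closure is therefore part of the
definition.

The plant is a fuzzy automaton $G=(Q,E,\delta,q_0)$, with a possibly infinite state set $Q$, an
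initial state $q_0$, and transition grades $\delta:Q\times E\times Q\rightarrow[0,1]$. Its behavior
$\LL=\LL(G)$ is given by $\LL(\epsilon)=1$ and
$$\LL(a_1\cdots a_n)=\bigvee_{q_1,\ldots,q_n\in Q}\ \bigwedge_{i=1}^n\delta(q_{i-1},a_i,q_i).$$
Lengthening a path cannot raise its grade, so $\LL$ is a nonempty fuzzy language. We use nothing
else about $G$.

A {\it fuzzy supervisor} $S$ assigns to each $s\in E^*$ and $a\in E$ a number $S(s)(a)\in[0,1]$,
which must be $1$ when $a\in E_{uc}$. Equivalently, the one constraint on $S$ is
$$S(s)(a)\in[\E_{uc}(a),1].$$
The closed-loop behavior $\LL^S$ is defined by $\LL^S(\epsilon)=1$ and the recursion
\begin{equation}
\LL^S(sa)=\LL^S(s)\wedge\LL(sa)\wedge S(s)(a).\label{Eloop}
\end{equation}
The first two terms on the right make $\LL^S$ a fuzzy language contained in $\LL$. In \cite{CY05},
$S(s)$ is specified only when $\LL(s)>0$. This gives the same closed-loop behaviors, since for
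$\LL(s)=0$ the right side of (\ref{Eloop}) is $0$ whatever $S(s)$ may be.

\section{Controllability of Fuzzy Languages}
We now state the definition of controllability and prove the main theorem
\cite[Theorem 1]{CY05}. Afterwards we record a consequence for use in the next two sections.

\begin{Def}
A fuzzy language $\K\subseteq\LL$ is {\it controllable} if $\K\E_{uc}\cap\LL\subseteq\K$.
\end{Def}

\begin{Thm}\label{Tcont}
A nonempty fuzzy language $\K\subseteq\LL$ equals $\LL^S$ for some fuzzy supervisor $S$ if and only
if it is controllable.
\end{Thm}
\begin{IEEEproof}
Since $\K(\epsilon)=1$, we have $\K=\LL^S$ exactly when $\K$ obeys the recursion (\ref{Eloop})
that defines $\LL^S$. This means that, for every pair $(s,a)\in E^*\times E$, the number
$x=S(s)(a)$ solves
\begin{equation}
m\wedge x=\K(sa),\quad\mbox{where }m=\K(s)\wedge\LL(sa).\label{Escalar}
\end{equation}
Each pair has its own unknown $x$, which may be chosen freely in $[\E_{uc}(a),1]$. As $x$ runs
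through this interval, $m\wedge x$ runs through $[m\wedge\E_{uc}(a),m]$. We always have
$\K(sa)\leq m$, because $\K$ is a fuzzy language contained in $\LL$. Hence $S$ exists if and only
if, for all $(s,a)$,
$$\K(s)\wedge\LL(sa)\wedge\E_{uc}(a)\leq\K(sa).$$
The left side is $(\K\E_{uc}\cap\LL)(sa)$, and $\K\E_{uc}$ vanishes at $\epsilon$. So this
condition is controllability.
\end{IEEEproof}

\begin{Rem}
The proof does not use that $\E_{uc}(a)$ is $0$ or $1$. Without any change, it proves the version
of the theorem in which each event has a degree of uncontrollability $\E_{uc}(a)\in[0,1]$, as
stated in \cite[Theorem 1]{CYC07}. In the rest of the paper the partition of $E$ is crisp.
\end{Rem}

The remaining results use an explicit form of the closed loop. Expanding (\ref{Eloop}) along the
prefixes of $\omega$, and noting that the least value of $\LL$ on them is $\LL(\omega)$, we get
\begin{equation}
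\LL^S(\omega)=\LL(\omega)\wedge\bigwedge_{sa\leq\omega,\ a\in E_c}S(s)(a).\label{Eunroll}
\end{equation}
For a nonempty fuzzy language $\K\subseteq\LL$, let $S_\K$ be the supervisor with
$S_\K(s)(a)=\K(sa)$ for $a\in E_c$. Since $\K$ does not increase along a string and
$\K(\epsilon)=1$, formula (\ref{Eunroll}) becomes
\begin{equation}
\LL^{S_\K}(\omega)=\LL(\omega)\wedge\K(\omega^\circ).\label{Ecan}
\end{equation}

\begin{Coro}\label{Ccan}
If $\K$ is nonempty and controllable, then $\K=\LL^{S_\K}$. Hence
$\K(\omega)=\LL(\omega)\wedge\K(\omega^\circ)$ for all $\omega\in E^*$.
\end{Coro}
\begin{IEEEproof}
For $a\in E_{uc}$, equation (\ref{Escalar}) has an admissible solution by Theorem \ref{Tcont}, and
this can only be $x=1$. For $a\in E_c$, it is solved by $x=\K(sa)$, as $\K(sa)\leq m$.
\end{IEEEproof}

\begin{Eg}\label{Eg}
Take $E_c=\{a\}$ and $E_{uc}=\{b\}$. Writing each nonzero grade above its string, let
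\begin{align*}
\LL&=\frac{1}{\epsilon}+\frac{0.9}{a}+\frac{0.8}{ab}+\frac{0.7}{aba}+\frac{0.3}{abb},\\
\K&=\frac{1}{\epsilon}+\frac{0.7}{a}+\frac{0.5}{ab}+\frac{0.4}{aba}+\frac{0.3}{abb}.
\end{align*}
At the string $ab$, equation (\ref{Escalar}) reads $0.7\wedge x=0.5$, whereas $x$ must be $1$.
Thus no supervisor achieves $\K$.
\end{Eg}

\section{Supremal Controllable Fuzzy Sublanguage}
In this section we approximate a fuzzy language $\K\subseteq\LL$ from below.

Call a nonempty string $t=sa$, where $a\in E$, a {\it drop} of $\K$ if
$$\K(t)<\K(s)\wedge\LL(t),$$
and let $D$ be the set of drops. A supervisor has its last chance to lower the grade of $t$ at
$t^\circ$. Accordingly, for $s\in E^*$ and $a\in E_c$ put
$$\lambda(sa)=\bigwedge\{\K(t):t\in D,\ t^\circ=sa\},$$
and let $T$ be the supervisor with $T(s)(a)=\lambda(sa)$ for $a\in E_c$.

\begin{Thm}\label{Tsup}
Every fuzzy language $\K\subseteq\LL$ has a largest controllable fuzzy sublanguage $\K^\uparrow$.

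1) If $\K(\omega)<\LL(\omega)$ for some $\omega\in E_{uc}^*$, then $\K^\uparrow=\OO$.

2) Otherwise $\K^\uparrow=\LL^T$; in particular, $\K^\uparrow(\epsilon)=1$.

\noindent In both cases, for all $s\in E^*$,
\begin{equation}
\K^\uparrow(sa)=\begin{cases}
\K^\uparrow(s)\wedge\K(sa),&a\in E_{uc},\\
\K^\uparrow(s)\wedge\K(sa)\wedge\lambda(sa),&a\in E_c.
\end{cases}\label{Esup}
\end{equation}
\end{Thm}
\begin{IEEEproof}
1) By Corollary \ref{Ccan}, a nonempty controllable language agrees with $\LL$ on $E_{uc}^*$, so
it is not contained in $\K$. The language $\OO$ is controllable and satisfies (\ref{Esup}).

2) The language $\LL^T$ is controllable by Theorem \ref{Tcont}. Suppose that it is not contained in
$\K$, and take a shortest $t$ with $\K(t)<\LL^T(t)$. Then $t\notin E_{uc}^*$, since $\K$ and $\LL$
agree there. Writing $t=sa$ with $a\in E$, we have
$$\K(t)<\LL^T(t)\leq\LL^T(s)\wedge\LL(t)\leq\K(s)\wedge\LL(t).$$
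So $t$ is a drop, and (\ref{Eunroll}) gives $\LL^T(t)\leq\lambda(t^\circ)\leq\K(t)$, a
contradiction. Hence $\LL^T\subseteq\K$.

Now let $\M\subseteq\K$ be nonempty and controllable. For any drop $t$ of $\K$, Corollary
\ref{Ccan} gives
$$\LL(t)\wedge\M(t^\circ)=\M(t)\leq\K(t)<\LL(t),$$
which forces $\M(t^\circ)\leq\K(t)$. Taking infima, we get $\M(sa)\leq\lambda(sa)$ for all
$s\in E^*$ and $a\in E_c$. Thus $S_\M\leq T$ pointwise, and $\M=\LL^{S_\M}\subseteq\LL^T$ by
(\ref{Eunroll}). This proves that $\K^\uparrow=\LL^T$.

Finally, take the minimum of both sides of (\ref{Eloop}), for $S=T$, with $\K(sa)$. As
$\LL^T\subseteq\K\subseteq\LL$, the result is (\ref{Esup}).
\end{IEEEproof}

The recursion (\ref{Esup}), with the initial value given by 1) and 2), is exactly
\cite[Theorem 2]{CY05}.

\begin{Rem}
In case 2) there are no drops in $E_{uc}^*$, so (\ref{Eunroll}) also yields a formula without
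recursion:
$$\K^\uparrow(\omega)=\LL(\omega)\wedge\bigwedge\{\K(t):t\in D,\ t^\circ\leq\omega\}.$$
It is a fuzzy counterpart of the formula of Brandt {\it et al.} \cite{BGKLMW90} for prefix closed
crisp languages.
\end{Rem}

\begin{Eg}
In Example \ref{Eg} the drops are $a$, $ab$, and $aba$. Hence $\lambda(a)=0.5$,
$\lambda(aba)=0.4$, and all other values of $\lambda$ are $1$. Case 2) applies and gives
$$\K^\uparrow=\frac{1}{\epsilon}+\frac{0.5}{a}+\frac{0.5}{ab}+\frac{0.4}{aba}+\frac{0.3}{abb}.$$
\end{Eg}

\section{Infimal Controllable Fuzzy Superlanguage}
To approximate $\K$ from above, it is enough to apply the supervisor $S_\K$ whether or not $\K$ is
controllable. This gives \cite[Theorems 4 and 5]{CY05}; for the crisp case, see \cite{LC90}.

\begin{Thm}\label{Tinf}
Every nonempty fuzzy language $\K\subseteq\LL$ has a least controllable fuzzy superlanguage
$\K^\downarrow\subseteq\LL$, namely
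$$\K^\downarrow=\LL^{S_\K}=\K\E_{uc}^*\cap\LL.$$
Moreover, $\K^\downarrow(\epsilon)=1$ and, for all $s\in E^*$,
$$\K^\downarrow(sa)=\begin{cases}
\K(sa),&a\in E_c,\\
\K^\downarrow(s)\wedge\LL(sa),&a\in E_{uc}.
\end{cases}$$
\end{Thm}
\begin{IEEEproof}
The language $\LL^{S_\K}$ is controllable by Theorem \ref{Tcont}, and it contains $\K$ by
(\ref{Ecan}). If $\M\supseteq\K$ is controllable, then $\M=\LL^{S_\M}\supseteq\LL^{S_\K}$ by
Corollary \ref{Ccan} and (\ref{Ecan}). Hence $\K^\downarrow=\LL^{S_\K}$.

The shortest $\mu$ with $\omega\in\mu E_{uc}^*$ is $\omega^\circ$, so
$(\K\E_{uc}^*)(\omega)=\K(\omega^\circ)$. Therefore (\ref{Ecan}) says that
$\LL^{S_\K}=\K\E_{uc}^*\cap\LL$. The value of $\K^\downarrow(sa)$ is given by (\ref{Ecan}) when
$a\in E_c$, and by (\ref{Eloop}) when $a\in E_{uc}$.
\end{IEEEproof}

For the empty language, $\OO^\downarrow=\OO$. In Example \ref{Eg}, the only change from $\K$ to
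$\K^\downarrow$ is that the grade of $ab$ rises to $0.7$.

We close with the solution of the supervisory control problem \cite[Theorem 6]{CY05}.

\begin{Coro}
For fuzzy languages $\OO\neq\LL_a\subseteq\LL_l\subseteq\LL$, each of the following conditions
implies the other two:

1) $\LL_a\subseteq\LL^S\subseteq\LL_l$ for some fuzzy supervisor $S$;

2) $\LL_a\subseteq\LL_l^\uparrow$;

3) $\LL_a^\downarrow\subseteq\LL_l$.
\end{Coro}
\begin{IEEEproof}
By Theorems \ref{Tcont}, \ref{Tsup}, and \ref{Tinf}, respectively, each condition says that some
controllable fuzzy language lies between $\LL_a$ and $\LL_l$.
\end{IEEEproof}

\section{Conclusion}
Under full observation, finding a fuzzy supervisor with a prescribed behavior amounts to solving
one scalar equation for each string and event, and controllability is the solvability of these
equations. The two extremal controllable languages, when nonempty, are generated by the explicit
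supervisors $T$ and $S_\K$. None of the arguments requires a finite state set or a finite set of
grades. Full observation is what makes the equations independent: under partial observation,
strings that look alike share their unknowns, and the need for common solutions leads to the
observability condition of \cite{CY06}.

\end{document}
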